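\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\weakly}{\rightharpoonup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

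\title{\sffamily Douglas--Rachford and partial inverse splitting\\
with forward substeps for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward--partial inverse--forward method of Brice\~no-Arias finds a zero of $A+B+N_V$, where $A$ is maximally monotone, $B$ is monotone and $\chi$-lipschitzian, and $V$ is a closed subspace of a Hilbert space, provided that its step size is smaller than $1/\chi$. We remove both the subspace hypothesis and the bound on the step size. Our method accepts any maximally monotone operator in place of $N_V$ and computes each resolvent once per iteration. With $2N$ evaluations of $B$ per iteration, it converges weakly whenever the step size $\gamma$ and the relaxation parameter $\lambda$ satisfy $\gamma\chi<N(2-\lambda)$. For $N=1$, which is the original number of evaluations, this range strictly contains the original one and is sharp. The method stores one additional vector. We prove that, among stationary schemes with fixed coefficients, neither improvement is possible without it. We apply the results to sums of $m$ operators, to primal-dual inclusions, and to variational inequalities, for which the number of projections becomes independent of $\chi$.
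\end{abstract}

\section{Introduction}

We consider, in a real Hilbert space $\HH$, the inclusion
\begin{equation}
\label{e:intro}
0\in Ax+Bx+Cx+Dx,
\end{equation}
where $A$ and $C$ are maximally monotone, $B$ is monotone and $\chi$-lipschitzian, and $D$ is $\beta$-cocoercive. Saddle point problems, monotone games, and variational inequalities over an intersection of sets take this form. A splitting method should use $A$ and $C$ only through their resolvents, and $B$ and $D$ only through their values.

If $B=0$, then \eqref{e:intro} is solved by the Douglas--Rachford method \cite{LM} when $D=0$ and by the Davis--Yin method \cite{DY} in general. If $C=D=0$, it is solved by Tseng's method \cite{Tseng}. Brice\~no-Arias \cite{FPIF} treated the case when $D=0$ and $C=N_V$ is the normal cone to a closed vector subspace, by combining Tseng's method with Spingarn's partial inverse \cite{Spin}. His main theorem gives weak convergence for step sizes below $1/\chi$ and relaxation parameters at most $1$, with one resolvent and two evaluations of $B$ per iteration. The operator $D$ was added in \cite{FPIHF}, where the step size $\gamma$ must satisfy $\gamma^2\chi^2+\gamma/(2\beta)<1$. Tseng's method can also be over-relaxed, with $\gamma\chi<1$ and $\lambda<2/(1+\gamma\chi)$ \cite{BSV}.

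For a general $C$, Ryu and V\~u \cite{RV} showed that the natural extension of the method of \cite{FPIF} can diverge. Their substitute uses different steps $\gamma<\gamma'/(1+2\chi\gamma')$ in the two resolvents. The primal-dual method of \cite{Roldan}, recently equipped with a line search in \cite{ABGR}, requires $\gamma/\gamma'+\gamma^2\chi^2+\gamma/(2\beta)<1$, and the extensions of the Douglas--Rachford method in \cite{RT} require $\gamma\chi<1/8$ or less. The product space method of \cite{CP} and the reflected schemes of \cite{AMTT,DTT} also bound the resolvent steps by a multiple of $1/\chi$. Two approaches avoid such a bound. Projective splitting \cite{JE} uses further dual variables and computes a separating hyperplane at each iteration. Inexact Douglas--Rachford methods \cite{AG,EY} approximate the resolvent of $A+B$ by an inner loop with a stopping test, which calls the resolvent of $A$ repeatedly.

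We propose a method with prescribed coefficients that computes $J_{\gamma A}$, $J_{\gamma C}$, and $D$ once per iteration and performs $N$ extragradient substeps on $B$ between the two resolvents. It improves the main theorem of \cite{FPIF} in two ways. First, $N_V$ is replaced by an arbitrary maximally monotone operator (Theorem~\ref{t:main}). Second, for $D=0$, the conditions $\gamma\chi<1$ and $\lambda\leq1$ are replaced by
\[
\gamma\chi<N(2-\lambda).
\]
For $N=1$ this region is already larger than those of \cite{BSV,FPIF}, and every step size is admissible if $N$ is large enough. The same improvement holds for the partial inverse formulation with variable steps (Theorem~\ref{t:sub}).

The iteration differs from that of \cite{FPIF}: it carries two vectors instead of one. This cannot be avoided. No stationary one-variable scheme solves \eqref{e:intro} for all $C$, however small its steps and however many resolvents and forward steps it uses. Even for $C=0$, no such scheme with a single resolvent admits $\gamma\chi>1$ (Theorem~\ref{t:imp}). The memory lower bounds in \cite{MT,MBG,Ryu} concern methods that use each operator only once, and they do not cover these statements.

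Section~\ref{sec:2} contains the notation and an estimate for the substeps. Section~\ref{sec:3} presents the method, its convergence, and the sharpness results. Section~\ref{sec:4} revisits the three types of application considered in \cite{FPIF}.

\section{Notation and Preliminaries}
\label{sec:2}

The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$, and $\weakly$ and $\to$ stand for weak and strong convergence. For $A\colon\HH\to2^{\HH}$ we write $\zer A=A^{-1}0$ and $J_A=(\Id+A)^{-1}$. By Minty's theorem, a monotone operator $A$ is maximally monotone if and only if $J_A$ is defined everywhere, and $J_A$ is then nonexpansive. The graph of a maximally monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$. An operator $D\colon\HH\to\HH$ is $\beta$-cocoercive if $\scal{x-y}{Dx-Dy}\geq\beta\|Dx-Dy\|^2$ for all $x$ and $y$. When $D=0$ we take $\beta=+\infty$ and $1/\beta=0$. The projection onto a nonempty closed convex set $S$ is $P_S$, and its normal cone is $N_S$. See \cite{BC} for background.

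Let $V$ be a closed vector subspace. The partial inverse $A_V$ is defined by
\begin{equation}
\label{e:pi}
y\in A_Vx\quad\Leftrightarrow\quad P_Vy+P_{V^\bot}x\in A(P_Vx+P_{V^\bot}y).
\end{equation}
Let $A$ be maximally monotone and let $\gamma,\delta\in\RPP$. Then $(\gamma A)_V$ is maximally monotone \cite{Spin}. Moreover, by \cite[Section~3.1]{FPIF}, $J_{\delta(\gamma A)_V}w=P_Vp+\gamma P_{V^\bot}q$, where $(p,q)$ is determined by
\begin{equation}
\label{e:respi}
w=p+\gamma q\quad\text{and}\quad
\frac{P_Vq}{\delta}+P_{V^\bot}q\in A\Big(P_Vp+\frac{P_{V^\bot}p}{\delta}\Big).
\end{equation}

We now define the forward substeps. Let $B\colon\HH\to\HH$, let $N\geq1$ be an integer, let $\tau\in\RPP$, and let $\eta\in\left[0,1\right[$. Given $(x,u)\in\HH^2$, set $v_1=x$ and, for $k=1,\ldots,N$,
\begin{equation}
\label{e:inner}
\left\lfloor
\begin{array}{l}
s_k=v_k-\tau(Bv_k-u)\\
v_{k+1}=v_k-\tau(Bs_k-u)-\eta(s_k-x).
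\end{array}
\right.
\end{equation}
The output is
\begin{equation}
\label{e:Phi}
\Phi^B_{\tau,\eta}(x,u)=\bigg(\frac1N\sum_{k=1}^Ns_k,\ \frac1N\sum_{k=1}^NBs_k\bigg).
\end{equation}
It costs $2N$ evaluations of $B$, and its storage does not grow with $N$. The recursion consists of extragradient steps \cite{Korp} for $B-u$ anchored at $x$. Anchors are used in a similar way in \cite{YR} and, together with averaging, in the sliding methods of \cite{LO}.

\begin{proposition}
\label{p:inner}
Let $B$ be monotone and $\chi$-lipschitzian. Then, for every $p\in\HH$,
\begin{multline}
\label{e:innerest}
2\tau\sum_{k=1}^N\scal{Bs_k-u}{s_k-p}\leq\big(1+(N-1)\eta\big)\|x-p\|^2\\
-\eta\sum_{k=1}^N\|s_k-p\|^2-\Big(1-\frac{\tau^2\chi^2}{1-\eta}\Big)\sum_{k=1}^N\|v_k-s_k\|^2.
\end{multline}
\end{proposition}
\begin{proof}
Set $e_k=\tau(Bs_k-Bv_k)$ and $w_k=s_k-e_k/(1-\eta)$. Since $\tau(Bs_k-u)=v_k-s_k+e_k$,
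\begin{align*}
2\tau\scal{Bs_k-u}{s_k-p}
&=\|v_k-p\|^2-\|v_k-s_k\|^2-\|s_k-p\|^2+2\scal{e_k}{s_k-p}\\
&=\|v_k-p\|^2-(1-\eta)\|w_k-p\|^2-\eta\|s_k-p\|^2-\|v_k-s_k\|^2+\frac{\|e_k\|^2}{1-\eta}.
\end{align*}
We have $\|e_k\|\leq\tau\chi\|v_k-s_k\|$. Moreover, $v_{k+1}=(1-\eta)w_k+\eta x$, so convexity gives
\[
\|v_{k+1}-p\|^2-(1-\eta)\|w_k-p\|^2\leq\eta\|x-p\|^2.
\]
Sum the identity over $k$, use this inequality for $1\leq k\leq N-1$, and discard the term $-(1-\eta)\|w_N-p\|^2$.
\end{proof}

\section{Splitting with Forward Substeps}
\label{sec:3}

\begin{problem}
\label{prob:1}
Let $A\colon\HH\to2^{\HH}$ and $C\colon\HH\to2^{\HH}$ be maximally monotone, let $B\colon\HH\to\HH$ be monotone and $\chi$-lipschitzian, and let $D\colon\HH\to\HH$ be $\beta$-cocoercive. Assuming that a solution exists,
\[
\text{find}\;\;x\in\HH\quad\text{such that}\quad0\in Ax+Bx+Cx+Dx.
\]
\end{problem}

The problem of \cite{FPIF} is the case $C=N_V$, $D=0$. We first describe the limits of the method, then prove its convergence, and finally examine its sharpness.

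\subsection{Characterization}

We use a Kuhn--Tucker operator of the type introduced in \cite{BAC}.

\begin{proposition}
\label{p:char}
In the setting of Problem~\ref{prob:1}, define on $\HH^3$
\[
M\colon(x,b,c)\mapsto(Ax+Dx+b+c)\times(B^{-1}b-x)\times(C^{-1}c-x).
\]
\begin{enumerate}
\item[\rm(i)] $M$ is maximally monotone.
\item[\rm(ii)] $(x,b,c)\in\zer M$ if and only if $b=Bx$, $c\in Cx$, and $-b-c-Dx\in Ax$. In particular, the solutions to Problem~\ref{prob:1} are the first components of the zeros of $M$.
\item[\rm(iii)] For every $\gamma\in\RPP$, the map $(x,b,c)\mapsto(x+\gamma c,b)$ is injective on $\zer M$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): $M$ is the sum of the maximally monotone operator $A\times B^{-1}\times C^{-1}$ and the monotone lipschitzian operator $(x,b,c)\mapsto(Dx+b+c,-x,-x)$, so \cite[Corollary~25.5(i)]{BC} applies.
(ii): This restates $0\in M(x,b,c)$.
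(iii): If $c\in Cx$, then $x=J_{\gamma C}(x+\gamma c)$.
\end{proof}

\subsection{Algorithm and convergence}

\begin{assumption}
\label{a:1}
$N\geq1$ is an integer, $\theta,\sigma,\varepsilon\in\RPP$, and $(\gamma_n)_{n\in\NN}$ and $(\lambda_n)_{n\in\NN}$ are sequences in $\left[\varepsilon,+\infty\right[$. For every $n\in\NN$, the number $\alpha_n=N(2-\lambda_n-\theta)$ is strictly positive and
\begin{equation}
\label{e:cond}
\gamma_n^2\chi^2+\varepsilon\leq\alpha_n(\alpha_n+\theta),\qquad
\sigma\lambda_n\gamma_n^2+\frac{\gamma_n}{2\beta}+\varepsilon\leq\theta.
\end{equation}
We set $\tau_n=\gamma_n/(\alpha_n+\theta)$, $\eta_n=\theta/(\alpha_n+\theta)$, and $\Phi_n^B=\Phi^B_{\tau_n,\eta_n}$.
\end{assumption}

The auxiliary constants $\theta$, $\sigma$, and $\varepsilon$ are eliminated in Remark~\ref{r:range}. Given $(z_0,u_0)\in\HH^2$, the method is
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
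\left\lfloor
\begin{array}{l}
x_n=J_{\gamma_nC}z_n\\
(r_n,b_n)=\Phi_n^B(x_n,u_n)\\
p_n=J_{\gamma_nA}\big(2x_n-z_n-\gamma_n(b_n+Dr_n)\big)\\
z_{n+1}=z_n+\lambda_n(p_n-x_n)\\
u_{n+1}=u_n+\sigma\lambda_n\gamma_n(p_n-r_n).
\end{array}
\right.
\end{equation}
For $N=1$ the second line is simply
\begin{equation}
\label{e:N1}
r_n=x_n-\tau_n(Bx_n-u_n),\qquad b_n=Br_n,
\end{equation}
with $\tau_n=\gamma_n/(2-\lambda_n)$. We denote by $v_{n,k}$ and $s_{n,k}$ the points of \eqref{e:inner} at iteration $n$, and we set
\begin{equation}
\label{e:ac}
c_n=\frac{z_n-x_n}{\gamma_n}\in Cx_n,\qquad
a_n=\frac{x_n-p_n}{\gamma_n}-b_n-c_n-Dr_n\in Ap_n.
\end{equation}

\begin{proposition}
\label{p:step}
Under Assumption~\ref{a:1}, let $n\in\NN$ and let $(x,b,c)\in\HH^3$ be arbitrary. Define
\begin{align*}
E(z,u)&=\|z-x-\gamma_nc\|^2+\sigma^{-1}\|u-b\|^2,\\
\Gamma_n&=\scal{a_n+Dr_n+b+c}{p_n-x}+\scal{c_n-c}{x_n-x}
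+\frac1N\sum_{k=1}^N\scal{Bs_{n,k}-b}{s_{n,k}-x},\\
\Delta_n&=\frac{\varepsilon}{N}\sum_{k=1}^N\|s_{n,k}-p_n\|^2
+\frac{\varepsilon}{2N^2}\sum_{k=1}^N\|v_{n,k}-s_{n,k}\|^2.
\end{align*}
Then
\begin{equation}
\label{e:step}
E(z_n,u_n)-E(z_{n+1},u_{n+1})\geq
\lambda_n\Big(2\gamma_n\Gamma_n+\frac{\gamma_n}{2\beta}\|r_n-p_n\|^2+\Delta_n\Big).
\end{equation}
\end{proposition}
\begin{proof}
Set $\Sigma_n=N^{-1}\sum_k\scal{Bs_{n,k}-u_n}{s_{n,k}-p_n}$. In $\Gamma_n$, write $x_n-x=(x_n-p_n)+(p_n-x)$ and $s_{n,k}-x=(s_{n,k}-p_n)+(p_n-x)$. By \eqref{e:ac}, the vectors paired with $p_n-x$ add up to $(x_n-p_n)/\gamma_n$. Hence
\begin{align*}
\gamma_n\Gamma_n
&=\scal{x_n-p_n}{p_n-x+\gamma_n(c_n-c)}+\gamma_n\scal{u_n-b}{r_n-p_n}+\gamma_n\Sigma_n\\
&=\scal{x_n-p_n}{z_n-x-\gamma_nc}-\|x_n-p_n\|^2+\gamma_n\scal{u_n-b}{r_n-p_n}+\gamma_n\Sigma_n.
\end{align*}
Expanding $E(z_{n+1},u_{n+1})$ with the last two lines of \eqref{e:algo}, we obtain
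\begin{equation}
\label{e:id}
\frac{E(z_n,u_n)-E(z_{n+1},u_{n+1})}{\lambda_n}
=2\gamma_n\Gamma_n+(2-\lambda_n)\|x_n-p_n\|^2-2\gamma_n\Sigma_n
-\sigma\lambda_n\gamma_n^2\|r_n-p_n\|^2.
\end{equation}
The definitions of $\tau_n$ and $\eta_n$ give
\[
\frac{\gamma_n\big(1+(N-1)\eta_n\big)}{N\tau_n}=2-\lambda_n,\qquad
\frac{\gamma_n\eta_n}{\tau_n}=\theta,\qquad
\frac{\gamma_n}{\tau_n}\Big(1-\frac{\tau_n^2\chi^2}{1-\eta_n}\Big)
=\frac{\alpha_n(\alpha_n+\theta)-\gamma_n^2\chi^2}{\alpha_n}.
\]
The last quantity is at least $\varepsilon/(2N)$, by \eqref{e:cond} and $\alpha_n<2N$. Thus \eqref{e:innerest} with $p=p_n$, multiplied by $\gamma_n/(N\tau_n)$, yields
\[
(2-\lambda_n)\|x_n-p_n\|^2-2\gamma_n\Sigma_n\geq
\frac{\theta-\varepsilon}{N}\sum_{k=1}^N\|s_{n,k}-p_n\|^2+\Delta_n
\geq(\theta-\varepsilon)\|r_n-p_n\|^2+\Delta_n.
\]
Insert this in \eqref{e:id} and use the second inequality in \eqref{e:cond}.
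\end{proof}

\begin{theorem}
\label{t:main}
In the setting of Problem~\ref{prob:1}, let Assumption~\ref{a:1} hold, and suppose that $(\gamma_n)_{n\in\NN}$ is constant or that $C=0$. Let $(z_0,u_0)\in\HH^2$ and iterate \eqref{e:algo}. Then there exist a solution $\overline x$ to Problem~\ref{prob:1}, $\overline a\in A\overline x$, and $\overline c\in C\overline x$ such that $\overline a+B\overline x+\overline c+D\overline x=0$ and
\[
x_n\weakly\overline x,\qquad p_n\weakly\overline x,\qquad u_n\weakly B\overline x,\qquad
a_n\weakly\overline a,\qquad c_n\weakly\overline c.
\]
Moreover, $\sum_{n\in\NN}\|z_{n+1}-z_n\|^2<+\infty$.
\end{theorem}
\begin{proof}
Set $\gamma=\gamma_0$ and $Z=\menge{(x+\gamma c,b)}{(x,b,c)\in\zer M}$, which is nonempty. Fix $(x,b,c)\in\zer M$. In both cases of the statement, $x_n=J_{\gamma C}z_n$, $z_n=x_n+\gamma c_n$, and $\gamma_nc=\gamma c$. In particular, the function $E$ of Proposition~\ref{p:step} does not depend on $n$.

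Proposition~\ref{p:char}(ii) and the monotonicity of $A$, $B$, and $C$ give $\Gamma_n\geq\scal{Dr_n-Dx}{p_n-x}$. Set $\Theta_n=\beta\|Dr_n-Dx+(p_n-r_n)/(2\beta)\|^2$, with $\Theta_n=0$ if $D=0$. As in \cite{BD}, we write $p_n-x=(r_n-x)+(p_n-r_n)$ and deduce from cocoercivity that
\[
\Gamma_n\geq\Theta_n-\frac{1}{4\beta}\|r_n-p_n\|^2.
\]
Therefore \eqref{e:step} implies
\begin{equation}
\label{e:fejer}
E(z_n,u_n)-E(z_{n+1},u_{n+1})\geq\varepsilon(2\varepsilon\Theta_n+\Delta_n).
\end{equation}
Hence $(z_n,u_n)_{n\in\NN}$ is Fej\'er monotone with respect to $Z$ in the norm $(\|z\|^2+\sigma^{-1}\|u\|^2)^{1/2}$. The sequence $(x_n,u_n,c_n)_{n\in\NN}$ is thus bounded, and $(\Theta_n)_{n\in\NN}$ and $(\Delta_n)_{n\in\NN}$ are summable.

Since $v_{n,1}=x_n$, it follows that $\sum_n\|x_n-p_n\|^2<+\infty$. As $\lambda_n<2$, this proves the last assertion. Since $\tau_n\geq\varepsilon/(2N)$, we also get, for every $k$,
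\begin{equation}
\label{e:zero}
s_{n,k}-x_n\to0,\qquad r_n-p_n\to0,\qquad
u_n-Bx_n=\frac{s_{n,1}-x_n}{\tau_n}\to0,\qquad Dr_n\to Dx.
\end{equation}
In particular, $b_n-Bx_n\to0$. By \eqref{e:ac},
\[
\Big(\frac{x_n-p_n}{\gamma_n}+Bx_n-b_n+Dp_n-Dr_n,\ x_n-p_n,\ x_n-p_n\Big)\in M(p_n,Bx_n,c_n),
\]
and the left-hand side converges strongly to $0$. Proposition~\ref{p:char}(i) and \eqref{e:zero} then show that every weak sequential cluster point of $(x_n,u_n,c_n)_{n\in\NN}$ lies in $\zer M$. Consequently, every weak sequential cluster point of $(z_n,u_n)_{n\in\NN}$ lies in $Z$.

A Fej\'er monotone sequence with this property converges weakly \cite[Theorem~5.5]{BC}. By Proposition~\ref{p:char}(iii), the bounded sequence $(x_n,u_n,c_n)_{n\in\NN}$ therefore has a single weak cluster point $(\overline x,B\overline x,\overline c)\in\zer M$, to which it converges weakly. Finally, \eqref{e:zero} applied to this zero gives $Dr_n\to D\overline x$, and \eqref{e:ac} gives $a_n\weakly-B\overline x-\overline c-D\overline x\in A\overline x$.
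\end{proof}

\begin{remark}
\label{r:range}\
\begin{enumerate}
\item[(i)] Let $D=0$ and $\chi>0$. Suppose that $(\gamma_n)_{n\in\NN}$ and $(\lambda_n)_{n\in\NN}$ are bounded away from $0$ and that, for some $\varepsilon'>0$,
\begin{equation}
\label{e:range}
(\forall n\in\NN)\quad\gamma_n\chi\leq N(2-\lambda_n)-\varepsilon'.
\end{equation}
With $\theta=\varepsilon'/(2N)$ we have $\alpha_n\geq\gamma_n\chi+\varepsilon'/2$. Since $\lambda_n\gamma_n^2$ is bounded, Assumption~\ref{a:1} holds for all small $\sigma$ and $\varepsilon$.
\item[(ii)] Let $\gamma_n\equiv\gamma$ and $\lambda_n\equiv\lambda$, and set $\rho=\gamma/(2\beta)$. Taking $\theta$ slightly larger than $\rho$, we can satisfy Assumption~\ref{a:1} whenever
\[
\alpha:=N(2-\lambda-\rho)>0\quad\text{and}\quad\gamma^2\chi^2<\alpha(\alpha+\rho).
\]
For $N=\lambda=1$ this is $\gamma^2\chi^2+\gamma/(2\beta)<1$, the condition obtained in \cite{FPIHF} for $C=N_V$. For $\chi=0$ it is the Davis--Yin condition $\lambda<2-\gamma/(2\beta)$.
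\item[(iii)] The constant $\chi$ need not be known. Fix $\gamma,\lambda,\sigma,\theta$ with $\sigma\lambda\gamma^2+\rho<\theta<2-\lambda$. Whenever $\gamma\|Bs_{n,k}-Bv_{n,k}\|>\alpha_n\|s_{n,k}-v_{n,k}\|$, double $N$ and recompute $\Phi_n^B$. This costs no resolvent and occurs finitely many times. Afterwards, Propositions~\ref{p:inner} and \ref{p:step} hold with $\alpha_n/\gamma$ in place of $\chi$, and the proof above applies.
\item[(iv)] The two updates in \eqref{e:algo} are modelled on Ryu's three-operator scheme \cite{Ryu}, whose middle resolvent is replaced here by $\Phi_n^B$. The shifted step \eqref{e:N1} comes from \cite{JE}. For $N=1$, one may also regard $r_n$ as the output of the resolvent of the zero operator, and the iteration then has the reflected form studied in \cite{AMTT,DTT}. We claim no novelty for this form as such.
\end{enumerate}
\end{remark}

We now return to the formulation of \cite{FPIF}, including its variable parameters $(\delta_n)_{n\in\NN}$.

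\begin{theorem}
\label{t:sub}
In Problem~\ref{prob:1}, let $C=N_V$ for a closed vector subspace $V$. Let $\gamma\in\RPP$ and suppose that Assumption~\ref{a:1} holds with $\gamma_n=\delta_n\gamma$. Let $x_0\in V$, $u_0\in V$, and $y_0\in V^\bot$, and iterate
\begin{equation}
\label{e:algosub}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
(r_n,b_n)=\Phi_n^{P_VB}(x_n,u_n)\\[1mm]
\text{\rm find }(p_n,q_n)\text{ \rm with }
p_n+\gamma q_n=x_n+\gamma y_n-\delta_n\gamma(b_n+P_VDr_n)\\[1mm]
\quad\text{\rm and }\dfrac{P_Vq_n}{\delta_n}+P_{V^\bot}q_n\in
A\Big(P_Vp_n+\dfrac{P_{V^\bot}p_n}{\delta_n}\Big)\\[3mm]
x_{n+1}=x_n+\lambda_n(P_Vp_n-x_n)\\
y_{n+1}=y_n+\lambda_n(P_{V^\bot}q_n-y_n)\\
u_{n+1}=u_n+\sigma\lambda_n\delta_n\gamma(P_Vp_n-r_n).
\end{array}
\right.
\end{equation}
Then $x_n\in V$ and $y_n\in V^\bot$ for every $n$, and there exist $\overline x\in\zer(A+B+D+N_V)$ and $\overline y\in V^\bot\cap\big(A\overline x+P_V(B+D)\overline x\big)$ such that $x_n\weakly\overline x$ and $y_n\weakly\overline y$. Moreover, $\sum_n(\|x_{n+1}-x_n\|^2+\|y_{n+1}-y_n\|^2)<+\infty$.
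\end{theorem}
\begin{proof}
Following \cite{FPIF,FPIHF}, set $\mathcal A=(\gamma A)_V$, $\mathcal B=\gamma P_VBP_V$, and $\mathcal D=\gamma P_VDP_V$. Then $\mathcal A$ is maximally monotone, $\mathcal B$ is monotone and $\gamma\chi$-lipschitzian, and $\mathcal D$ is $(\beta/\gamma)$-cocoercive. For $x\in V$ and $y\in V^\bot$, \eqref{e:pi} gives
\begin{equation}
\label{e:zerpi}
x+\gamma y\in\zer(\mathcal A+\mathcal B+\mathcal D)\quad\Leftrightarrow\quad y\in Ax+P_V(B+D)x.
\end{equation}
Such a $y$ exists if and only if $x\in\zer(A+B+D+N_V)$.

Apply \eqref{e:algo} to $(\mathcal A,\mathcal B,0,\mathcal D)$ with steps $\delta_n$, with $\sigma\gamma^2$ in place of $\sigma$, and with initial point $(x_0+\gamma y_0,\gamma u_0)$. Mark its variables with hats. The inequalities \eqref{e:cond} are unchanged, so Assumption~\ref{a:1} holds, possibly with a smaller $\varepsilon$.

Suppose that $\widehat z_n=x_n+\gamma y_n$ and $P_V\widehat u_n=\gamma u_n$. Applying $P_V$ to \eqref{e:inner} shows that $P_V\widehat r_n=r_n$ and $\widehat b_n=\gamma b_n$. By \eqref{e:respi}, $\widehat p_n=P_Vp_n+\gamma P_{V^\bot}q_n$, and hence the two relations hold at $n+1$. By induction they hold for every $n$. Since $\widehat x_n=\widehat z_n$, the conclusions follow from Theorem~\ref{t:main} and \eqref{e:zerpi}.
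\end{proof}

\begin{remark}
Let $D=0$ and $N=1$. Then \eqref{e:algosub} has the same implicit step and the same number of evaluations of $B$ as the main theorem of \cite{FPIF}, and it yields all the conclusions of that theorem. By \eqref{e:range}, the hypotheses $\sup_n\delta_n\gamma\chi<1$ and $\sup_n\lambda_n\leq1$ are weakened to $\sup_n(\delta_n\gamma\chi+\lambda_n)<2$. The implicit step is explicit when $\delta_n\equiv1$, since then $p_n=J_{\gamma A}(x_n+\gamma y_n-\gamma b_n)$. In \cite{FPIF} this choice requires $\gamma<1/\chi$. With a suitable $N$, it is now available for every $\gamma$.
\end{remark}

\subsection{Sharpness}

In this subsection $D=0$, $\chi>0$, and $\HH=\RR^2$ is identified with $\CC$. Multiplication by $a\in\CC$ is $|a|$-lipschitzian, and it is maximally monotone when $\re a\geq0$. We first show that, for $N=1$, no choice of the auxiliary parameters enlarges the region $\gamma\chi+\lambda<2$.

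\begin{proposition}
\label{p:sharp}
Let $\gamma,\lambda,\sigma,\tau\in\RPP$ with $\gamma\chi+\lambda\geq2$. Then there exist an instance of Problem~\ref{prob:1} and an initial point for which \eqref{e:algo}--\eqref{e:N1}, with $(\gamma_n,\lambda_n,\tau_n)\equiv(\gamma,\lambda,\tau)$, generate an unbounded sequence $(x_n)_{n\in\NN}$.
\end{proposition}
\begin{proof}
Set $\nu=\sigma\lambda\gamma\tau$. For $\varrho\in[0,1]$ and $\zeta\in\CC\smallsetminus\RR$, define
\[
X=\frac{\lambda}{\zeta-1+\lambda\varrho},\qquad
H=\frac{\nu+(\zeta-1)(1-i\tau\chi)\varrho X}{\zeta-1+\nu},\qquad
Y_\varrho(\zeta)=1+(1-2\varrho)X+i\gamma\chi H.
\]
Suppose that $\varrho>0$, $|\zeta|>1$, and $\re Y_\varrho(\zeta)<0$. Let $A$, $B$, and $C$ be the multiplications by $-Y_\varrho(\zeta)/\gamma$, $i\chi$, and $(1/\varrho-1)/\gamma$. This is an instance of Problem~\ref{prob:1}, with solution $0$. Substitution shows that
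\[
(z_n,x_n,r_n,p_n,\tau u_n)=\zeta^n\Big(X,\ \varrho X,\ H,\ 1,\ \frac{\nu(1-H)}{\zeta-1}\Big)
\]
satisfies the iteration, and $|x_n|\to+\infty$. By continuity in $(\varrho,\zeta)$, it is therefore enough to find a nonreal $\zeta$ with $|\zeta|\geq1$ at which
\[
Y_0(\zeta)=1+\frac{\lambda}{\zeta-1}+\frac{i\gamma\chi\nu}{\zeta-1+\nu}
\]
has negative real part.

If $\nu\geq2$, take $\zeta=1-\nu-it$ with $t>0$ small. If $\nu<2$, the map $\zeta\mapsto\nu/(\zeta-1+\nu)$ sends the unit circle onto the circle with diameter $[-\nu/(2-\nu),1]$, whose radius is $1/(2-\nu)$. Let $\zeta$ be the preimage of its highest point. Then $\zeta$ is not real and $\re(1/(\zeta-1))=-1/2$, so
\[
\re Y_0(\zeta)=1-\frac\lambda2-\frac{\gamma\chi}{2-\nu}<1-\frac{\lambda+\gamma\chi}{2}\leq0.\qedhere
\]
\end{proof}

Next we show that a second variable is needed.

\begin{definition}
A \emph{program} is a fixed finite list of instructions, applied to an input $z\in\HH$. Each instruction produces a new vector, either as a linear combination of the available vectors with fixed real coefficients, or by applying $B$, $J_{\delta A}$, or $J_{\delta C}$ to one of them. Here $\delta>0$ is fixed but may depend on the instruction. The last vector is the output. A \emph{one-variable scheme} is a pair $(T,O)$ of programs. It \emph{solves} an instance of Problem~\ref{prob:1} if, for every $z_0\in\HH$, the sequence $(OT^nz_0)_{n\in\NN}$ converges to a solution.
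\end{definition}

The programs may depend on $\chi$ and may have any length. With constant parameters, Tseng's method, the explicit method of \cite{FPIF}, and its extension examined in \cite{RV} are one-variable schemes.

\begin{theorem}
\label{t:imp}
Fix $\chi>0$ and consider the instances of Problem~\ref{prob:1} with $\HH=\RR^2$ and $D=0$.
\begin{enumerate}
\item[\rm(i)] No one-variable scheme solves all of them.
\item[\rm(ii)] Suppose that a one-variable scheme $(T,O)$ solves all those with $C=0$, and that $T$ contains a single evaluation of a resolvent of $A$, namely $J_{\gamma A}$. Then $\gamma\chi\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(T,O)$ solve all the instances in question. Let $\Omega$ be the set of $(a,b,c)\in\CC^3$ with nonnegative real parts and $|b|\leq\chi$. In case (ii), impose also $c=0$. For $(a,b,c)\in\Omega$, consider
\[
A\colon x\mapsto ax-1,\qquad B\colon x\mapsto bx,\qquad C\colon x\mapsto cx,
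\]
and set $d=a+b+c$. If $d\neq0$, the unique solution is $1/d$. Let $\mathcal R$ be the algebra of polynomials with real coefficients in $b$ and in the functions $(1+\delta a)^{-1}$ and $(1+\delta c)^{-1}$, $\delta>0$. Its elements are bounded on $\Omega$ and holomorphic near $\Omega$. Since $J_{\delta A}w=(w+\delta)/(1+\delta a)$, induction on the instructions gives
\[
Tz=tz+\widetilde t,\qquad Oz=hz+\widetilde h,\qquad\text{with }t,\widetilde t,h,\widetilde h\in\mathcal R.
\]

Let $d\neq0$. Convergence for every $z_0$ forces $ht^n\to0$. Thus either $h=0$ and $\widetilde h=1/d$, or $|t|<1$ and $h\widetilde t/(1-t)+\widetilde h=1/d$. In both cases,
\begin{equation}
\label{e:kappa}
1-t=d\kappa,\qquad\text{where }\kappa=h\widetilde t+(1-t)\widetilde h\in\mathcal R.
\end{equation}
By continuity, \eqref{e:kappa} holds on all of $\Omega$. Since $\widetilde h$ is bounded, there exists $d_0>0$ such that, on $\Omega$,
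\begin{equation}
\label{e:small}
0<|d|<d_0\quad\Rightarrow\quad h\neq0\;\text{ and }\;|t|<1.
\end{equation}
We claim that
\begin{equation}
\label{e:pos}
\kappa(a,b,c)\in\RPP\quad\text{whenever }(a,b,c)\in\Omega\text{ and }a+b+c=0.
\end{equation}
Indeed, at such a point the function $\varphi(\zeta)=1-t(a+\zeta,b,c)$ is holomorphic near $0$, with $\varphi(0)=0$ and $\varphi'(0)=\kappa(a,b,c)$. By \eqref{e:small}, $\re\varphi(\zeta)>0$ for small $\zeta\neq0$ with $\re\zeta\geq0$. If $\varphi_j\zeta^j$ is its first nonzero Taylor term, then $\re(\varphi_je^{ij\omega})\geq0$ for all $|\omega|\leq\pi/2$. This forces $j=1$ and $\varphi_1>0$, which proves \eqref{e:pos}.

(i): Write $k(a,c)=\kappa(a,-a-c,c)=P(a,c)/Q(a,c)$, where $P$ is a real polynomial and $Q$ is a product of factors $1+\delta a$ and $1+\delta c$ with $\delta>0$. For purely imaginary $a$ and $c$ with $|a+c|<\chi$, \eqref{e:pos} gives $k(-a,-c)=\overline{k(a,c)}=k(a,c)$. These pairs form a nonempty open subset of $(i\RR)^2$. Hence
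\[
P(a,c)\,Q(-a,-c)=P(-a,-c)\,Q(a,c)
\]
as polynomials. Since $Q(a,c)$ and $Q(-a,-c)$ are coprime, $Q$ divides $P$, so $k$ is a polynomial.

Express $\kappa$ as a polynomial in the generators of $\mathcal R$ and let $\kappa_0$ be its constant term. As $s\to+\infty$, these generators tend to $0$ along both $(s,0,s)$ and $(is,0,-is)$. Along the first path, \eqref{e:kappa} gives $\kappa=(1-t)/(2s)\to0$, so $\kappa_0=0$. Along the second, we deduce that $k(is,-is)\to0$. A polynomial in $s$ that tends to $0$ is zero. Thus $k(0,0)=0$, which contradicts \eqref{e:pos}.

(ii): Here $J_{\delta C}=\Id$, so $t=t_0(b)+t_1(b)/(1+\gamma a)$ with real polynomials $t_0$ and $t_1$. Take $b$ purely imaginary with $|b|\leq\chi$, and $a=-b$. By \eqref{e:kappa}, $t=1$ there. This yields the polynomial identity $t_1(b)=(1-t_0(b))(1-\gamma b)$. At the same points,
\[
\kappa=-\frac{\partial t}{\partial a}=\gamma\,\frac{1-t_0(b)}{1-\gamma b}
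\]
is real by \eqref{e:pos}. Equating it with its conjugate yields the polynomial identity
\[
(1-t_0(b))(1+\gamma b)=(1-t_0(-b))(1-\gamma b).
\]
Hence $t_0(1/\gamma)=1$ and $t_1(1/\gamma)=0$, that is, $t(0,1/\gamma,0)=1$.

By \eqref{e:small}, $b\mapsto h(0,b,0)$ is a nonzero polynomial. Therefore $|t(0,b,0)|<1$ at all but finitely many points of the half-disc $\menge{b}{\re b\geq0,\ |b|\leq\chi}$. If $\gamma\chi>1$, then $1/\gamma$ is an interior point of this half-disc, and we contradict the maximum modulus principle.
\end{proof}

\section{Applications}
\label{sec:4}

We apply Theorem~\ref{t:main} to sums of $m$ operators, to primal-dual inclusions, and to variational inequalities and games. In each case we compare the result with earlier methods.

\subsection{Sums of $m$ Monotone Operators}

\begin{problem}
\label{prob:sum}
Let $\mathsf H$ be a real Hilbert space, let $m\geq2$, let $\mathsf A_1,\ldots,\mathsf A_m$ be maximally monotone on $\mathsf H$, and let $\mathsf B\colon\mathsf H\to\mathsf H$ be monotone and $\chi$-lipschitzian. Find a zero of $\sum_{i=1}^m\mathsf A_i+\mathsf B$, assuming that one exists.
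\end{problem}

The method of \cite[Section~4.1]{FPIF} stores $m$ vectors of $\mathsf H$ and requires $\gamma<1/\chi$. Since $C$ is now arbitrary, we can use the reduced product space of \cite{Campoy}. The next method therefore stores the same number of vectors and admits any step size.

\begin{theorem}
Let Assumption~\ref{a:1} hold with $\gamma_n\equiv\gamma$ and $\beta=+\infty$. Let $\omega_1,\ldots,\omega_{m-1}$ be strictly positive with sum $1$, let $\mathsf z_{1,0},\ldots,\mathsf z_{m-1,0},\mathsf u_0\in\mathsf H$, and iterate
\begin{equation}
\label{e:algosum}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\mathsf x_n=J_{\gamma\mathsf A_m}\big(\sum_{i<m}\omega_i\mathsf z_{i,n}\big)\\
(\mathsf r_n,\mathsf b_n)=\Phi_n^{\mathsf B}(\mathsf x_n,\mathsf u_n)\\
\text{\rm For }i=1,\ldots,m-1\\
\left\lfloor
\begin{array}{l}
\mathsf p_{i,n}=J_{\gamma\mathsf A_i/\omega_i}(2\mathsf x_n-\mathsf z_{i,n}-\gamma\mathsf b_n)\\
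\mathsf z_{i,n+1}=\mathsf z_{i,n}+\lambda_n(\mathsf p_{i,n}-\mathsf x_n)
\end{array}
\right.\\
\mathsf u_{n+1}=\mathsf u_n+\sigma\lambda_n\gamma\big(\sum_{i<m}\omega_i\mathsf p_{i,n}-\mathsf r_n\big).
\end{array}
\right.
\end{equation}
Then $(\mathsf x_n)_{n\in\NN}$ converges weakly to a solution to Problem~\ref{prob:sum}.
\end{theorem}
\begin{proof}
Equip $\HH=\mathsf H^{m-1}$ with the scalar product weighted by $(\omega_i)_{i<m}$. The map $j\colon\mathsf x\mapsto(\mathsf x,\ldots,\mathsf x)$ is an isometry, with adjoint $j^*x=\sum_{i<m}\omega_i\mathsf x_i$. Let $A$ be the product of the operators $\mathsf A_i/\omega_i$, $i<m$, and let $B=j\mathsf Bj^*$. Let $C$ be the operator with graph $\menge{(j\mathsf x,c)}{j^*c\in\mathsf A_m\mathsf x}$. It is monotone and $J_{\gamma C}=jJ_{\gamma\mathsf A_m}j^*$, so it is maximally monotone. The zeros of $A+B+C$ are the points $j\mathsf x$, where $\mathsf x$ solves Problem~\ref{prob:sum}.

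Run \eqref{e:algo} from $z_0=(\mathsf z_{i,0})_{i<m}$ and $u_0=j\mathsf u_0$. Applying $j^*$ to \eqref{e:inner}, we see by induction that $x_n=j\mathsf x_n$, $j^*r_n=\mathsf r_n$, $b_n=j\mathsf b_n$, and $j^*u_n=\mathsf u_n$, with the variables of \eqref{e:algosum}. Theorem~\ref{t:main} gives the result.
\end{proof}

\subsection{Primal-Dual Inclusions}

\begin{problem}
\label{prob:pd}
Let $B$, $C$, and $D$ be as in Problem~\ref{prob:1}, let $\GG$ be a real Hilbert space, let $L\colon\HH\to\GG$ be linear and bounded, and let $F\colon\GG\to2^{\GG}$ be maximally monotone. Assuming that a solution exists, find $(x,y)\in\HH\times\GG$ such that
\[
-L^*y\in Bx+Cx+Dx\quad\text{and}\quad y\in F(Lx).
\]
\end{problem}

\begin{theorem}
\label{t:pd}
Let Assumption~\ref{a:1} hold with $\gamma_n\equiv\gamma$, and let $\mu\in\RPP$ satisfy $\gamma\mu\|L\|^2\leq1$. Let $(z_0,u_0,y_0)\in\HH^2\times\GG$ and iterate
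\begin{equation}
\label{e:algopd}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
x_n=J_{\gamma C}z_n\\
(r_n,b_n)=\Phi_n^B(x_n,u_n)\\
w_n=2x_n-z_n-\gamma(b_n+Dr_n)\\
q_n=J_{\mu F^{-1}}\big(y_n+\mu L(w_n-\gamma L^*y_n)\big)\\
p_n=w_n-\gamma L^*q_n\\
z_{n+1}=z_n+\lambda_n(p_n-x_n)\\
y_{n+1}=y_n+\lambda_n(q_n-y_n)\\
u_{n+1}=u_n+\sigma\lambda_n\gamma(p_n-r_n).
\end{array}
\right.
\end{equation}
Then $(x_n,q_n)_{n\in\NN}$ converges weakly to a solution to Problem~\ref{prob:pd}.
\end{theorem}
\begin{proof}
We use the lifting of O'Connor and Vandenberghe \cite{OV}. Set $Q=((\gamma\mu)^{-1}\Id-LL^*)^{1/2}$ and $K\colon\HH\oplus\GG\to\GG\colon(x,x')\mapsto Lx+Qx'$, so that $KK^*=(\gamma\mu)^{-1}\Id$. On $\HH\oplus\GG$, define
\[
\mathbf A=K^*FK,\qquad\mathbf B=B\times0,\qquad\mathbf C=C\times N_{\{0\}},\qquad\mathbf D=D\times0.
\]
Given $\mathbf w$, set $q=J_{\mu F^{-1}}(\mu K\mathbf w)$ and $\mathbf p=\mathbf w-\gamma K^*q$. Then $K\mathbf p=K\mathbf w-q/\mu\in F^{-1}q$. Hence $\mathbf p=J_{\gamma\mathbf A}\mathbf w$, and the monotone operator $\mathbf A$ is maximally monotone. If $(x,y)$ solves Problem~\ref{prob:pd}, then $(x,0)$ is a zero of $\mathbf A+\mathbf B+\mathbf C+\mathbf D$.

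Run \eqref{e:algo} for these operators from $\mathbf z_0=(z_0,-\gamma Qy_0)$ and $\mathbf u_0=(u_0,0)$. Suppose that $\mathbf z_n=(z_n,-\gamma Qy_n)$ and that the first component of $\mathbf u_n$ is $u_n$. Then $\mathbf x_n=(x_n,0)$, and $J_{\gamma\mathbf A}$ is evaluated at $\mathbf w_n=(w_n,\gamma Qy_n)$. Since $\mu K\mathbf w_n=y_n+\mu L(w_n-\gamma L^*y_n)$, we get $\mathbf p_n=(p_n,\gamma Q(y_n-q_n))$ and $\mathbf a_n=K^*q_n$. The supposition thus holds at $n+1$, and hence for every $n$.

By Theorem~\ref{t:main}, $x_n\weakly\overline x$ and $K^*q_n\weakly K^*\overline y$, where $\overline y\in F(L\overline x)$ and $-L^*\overline y\in B\overline x+C\overline x+D\overline x$. Applying $\gamma\mu K$ gives $q_n\weakly\overline y$.
\end{proof}

\begin{remark}
For $N=1$ and $\lambda_n\equiv1$, the step sizes in Theorem~\ref{t:pd} are subject to the two separate conditions
\[
\gamma\mu\|L\|^2\leq1\qquad\text{and}\qquad\gamma^2\chi^2+\frac{\gamma}{2\beta}<1.
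\]
The method of \cite{Roldan}, which stores one vector fewer, requires the sum of the two left-hand sides to be smaller than $1$. For $B=0$, such a separation was obtained by Yan \cite{Yan}.
\end{remark}

\subsection{Variational Inequalities and Zero-Sum Games}

\begin{problem}
\label{prob:vi}
Let $S_1$ and $S_2$ be closed convex subsets of $\HH$ such that $S=S_1\cap S_2$ is bounded, and let $B\colon\HH\to\HH$ be monotone and $\chi$-lipschitzian, with $\chi>0$. Assume that there exist $x^*\in S$ and $c^*\in N_{S_2}x^*$ with $-Bx^*-c^*\in N_{S_1}x^*$. Find $x\in S$ such that $\scal{Bx}{x'-x}\geq0$ for every $x'\in S$.
\end{problem}

This covers zero-sum games with a smooth convex--concave payoff $f$, for which $B=(\nabla_1f,-\nabla_2f)$. In \cite[Section~4.3]{FPIF}, one of the two sets has to be affine. We measure accuracy by the usual gap $g(p)=\sup_{x\in S}\scal{Bx}{p-x}$. A point $p\in S$ is a solution if and only if $g(p)\leq0$.

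\begin{theorem}
\label{t:vi}
Let $(z_0,u_0)\in\HH^2$, and let $R,G\in\RPP$ satisfy $\|x-z_0\|\leq R$ and $\|Bx-u_0\|\leq G$ for every $x\in S$. Iterate \eqref{e:algo} with $A=N_{S_1}$, $C=N_{S_2}$, $D=0$, and
\[
\gamma_n\equiv\gamma=\frac RG,\qquad\lambda_n\equiv1,\qquad\theta=\frac12,\qquad
\sigma=\frac1{4\gamma^2},\qquad N=\lceil2\gamma\chi\rceil.
\]
Then $(x_n)_{n\in\NN}$ converges weakly to a solution to Problem~\ref{prob:vi}. Moreover, for $n\geq1$, the averages $\widetilde p_n=n^{-1}\sum_{l<n}p_l\in S_1$ and $\widetilde x_n=n^{-1}\sum_{l<n}x_l\in S_2$ satisfy
\begin{equation}
\label{e:gap}
g(\widetilde p_n)\leq\frac{5RG}{2n}\qquad\text{and}\qquad
\|\widetilde p_n-\widetilde x_n\|\leq\frac{2R}{n}\Big(3+\frac{\|c^*\|}{G}\Big).
\end{equation}
They are obtained with $n$ projections onto each set and at most $(2+4\chi R/G)n$ evaluations of $B$.
\end{theorem}
\begin{proof}
We have $\alpha_n=N/2\geq\max\{\gamma\chi,1/2\}$. Hence Assumption~\ref{a:1} holds with $\varepsilon=\min\{1/4,\gamma\}$, and Theorem~\ref{t:main} gives the convergence.

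Let $x\in S$ and apply Proposition~\ref{p:step} to $(x,Bx,0)$. Since $a_l\in N_{S_1}p_l$, $c_l\in N_{S_2}x_l$, and $B$ is monotone, $\Gamma_l\geq\scal{Bx}{p_l-x}$. Summing \eqref{e:step} gives
\[
2\gamma n\scal{Bx}{\widetilde p_n-x}\leq R^2+4\gamma^2G^2=5R^2,
\]
which is the first estimate. Next, \eqref{e:fejer} for $(x^*,Bx^*,c^*)$ gives $\|z_l-x^*-\gamma c^*\|\leq R+\gamma\|c^*\|+2\gamma G$ for every $l$. The second estimate follows because $n(\widetilde p_n-\widetilde x_n)=z_n-z_0$. Finally, $2N\leq2+4\gamma\chi$.
\end{proof}

Thus a gap of at most $\epsilon\leq RG$ is reached with $O(RG/\epsilon)$ projections and $O((RG+\chi R^2)/\epsilon)$ evaluations of $B$. The classical bound for extragradient methods is $O(\chi R^2/\epsilon)$ for both operations \cite{Nem}. With $u_0=Bz_0$ one can always take $G\leq\chi R$. The order of the number of forward evaluations is then unchanged, while that of the number of projections is divided by $\chi R/G$. A related saving of projections in nonsmooth convex minimization is obtained in \cite{TJNO}. The next example shows that the gain is not merely a difference between upper bounds.

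\begin{example}
Let $\HH=S_2=V=\RR$, $S_1=[-1,1]$, $\chi\geq4$, and $Bx=\max\{-1,\min\{1,\chi x\}\}$. The solution is $0$. Start the method of \cite{FPIF} at $x_0=1$, with any parameters allowed there. As long as $x_n\geq1/2$, both forward evaluations return $1$, so $x_{n+1}=x_n-\lambda_n\delta_n\gamma>x_n-1/\chi$. More than $\chi/2$ projections are therefore needed to obtain $|x_n|<1/2$.

In Theorem~\ref{t:vi}, take $z_0=1$, $u_0=0$, $R=2$, and $G=1$. Testing with $x=\pm1/\chi$ gives $g(p)\geq|p|-1/4$. By \eqref{e:gap}, $|\widetilde p_{21}|<1/2$. Hence $21$ projections suffice, whatever the value of $\chi$.
\end{example}

\section{Conclusions}

The convergence guarantee of the forward--partial inverse--forward method can be obtained without a subspace and without a bound on the resolvent step. The Lipschitz constant then determines only the number of forward substeps. With two forward evaluations per iteration, the exact parameter range of the new method is $\gamma\chi+\lambda<2$. The price is a second stored vector, which is necessary for stationary schemes with fixed coefficients. We have not determined whether the bound $\gamma\chi<N(2-\lambda)$ is sharp for $N\geq2$, or whether a different two-variable scheme admits a larger range with the same number of evaluations.

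\end{document}
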